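# The odds of total ill-posedness in linear and linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arbitrarily small perturbations of a totally ill-posed linear optimization problem can make it inconsistent, and can also make it solvable. We ask how likely each outcome is when the perturbation is random (Gaussian or uniform, for instance) and its size $\varepsilon$ tends to zero. We find the exact orders for every totally ill-posed linear program with $n$ variables and more than $n$ constraints, when all the data are perturbed. Each probability has order $\varepsilon^k$ for an integer $k\le n$, given by a rank and the dimension of a polytope of multipliers. A correction is needed in one explicit configuration, which we call pinched. There, solvability is rare even if the constraint matrix has full rank.

We also treat semi-infinite problems with bounded coefficients, perturbed within a function space of finite dimension greater than $n$ that contains the constants and the nominal data. The probability of inconsistency has the order of the volume of the largest simplex, of a prescribed dimension, in a set of approximate multipliers. The same law holds for solvability unless the problem is pinched, in which case we prove that the probability tends to zero. Fractional exponents occur in this setting.

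**Key words.** Linear programming, linear semi-infinite programming, total ill-posedness, random perturbations, solvability.

**Mathematics Subject Classification (2020):** 90C31, 90C34, 90C05, 60D05

## 1 Introduction

We study linear optimization problems in $\mathbb R^n$ of the form

$$\pi:\quad \operatorname{Inf}\ \langle c,x\rangle\quad\text{s.t. }\ \langle a_t,x\rangle\le b_t,\ \ t\in T. \tag{1}$$

The index set $T$ is fixed. It is finite in ordinary linear programming and infinite in linear semi-infinite programming. The space $\Pi$ of these problems carries the extended distance

$$\delta(\pi',\pi):=\max\Big\{\|c'-c\|,\ \sup_{t\in T}\|(a'_t,b'_t)-(a_t,b_t)\|\Big\}.$$

It splits into the set $\Pi_i$ of *inconsistent* problems, the set $\Pi_u$ of consistent problems without optimal solution, and the set $\Pi_s$ of *solvable* problems. We write $\Pi_c:=\Pi_u\cup\Pi_s$.

Following Renegar [16], problems on the boundary of such a set are regarded as ill-posed. Cánovas, López, Parra and Toledo described $\operatorname{bd}\Pi_c$ in [5] and $\operatorname{bd}\Pi_s$ in [6], and studied the distances to these sets in [5], [7]. The members of $(\operatorname{bd}\Pi_c)\cap(\operatorname{bd}\Pi_s)$ are called *totally ill-posed*. Sufficient conditions for this property appear in [8], and Hantoute and López [14] characterized it through the coefficients of $\pi$.

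These results tell us which outcomes a small perturbation can produce, but not how often. Take

$$\operatorname{Inf}\ -x\quad\text{s.t. }\ 0x\le0,\quad 0x\le-1,\quad -x\le0. \tag{2}$$

Add $\varepsilon(\alpha_t,\beta_t)$ to $(a_t,b_t)$, with $\alpha_t,\beta_t\in[-1,1]$, and change $c$ by at most $\varepsilon$. For small $\varepsilon$, the new problem is solvable exactly when

$$\alpha_2<0\qquad\text{and}\qquad 0<\alpha_1\le\frac{\varepsilon\beta_1|\alpha_2|}{1-\varepsilon\beta_2}.$$

So (2) is totally ill-posed, but its solvable neighbours fill only a fraction of order $\varepsilon$ of the $\varepsilon$-ball. The objective of this paper is to find, for a totally ill-posed $\pi$ and a random perturbation $\xi$, the orders as $\varepsilon\downarrow0$ of

$$P_\bullet(\varepsilon):=\operatorname{Prob}\{\pi+\varepsilon\xi\in\Pi_\bullet\},\qquad\bullet\in\{i,u,s\}.$$

The closest earlier results concern centred random data. Wendel's formula [17] leads to the three probabilities for Gaussian linear programs (see [9]). Amelunxen and Bürgisser [1, Theorem 1.3] computed them for Gaussian conic programs, and [3] describes the resulting phase transition. In our terms, these works treat the nominal problem whose data are all zero, where nothing depends on $\varepsilon$. Smoothed analysis [4], [13] allows arbitrary nominal data, but it estimates how close the perturbed problem comes to ill-posedness, rather than the side on which it falls. To our knowledge, the orders of $P_\bullet$ at general ill-posed problems have not been studied, even for finite $T$.

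The paper is arranged as follows. Section 2 fixes the model (bounded coefficients and finite-dimensional noise) and collects preliminary facts. In Section 3, Proposition 2 settles inconsistency and unsolvability, and gives the order of $P_s$ outside a class of problems that we call *pinched*, of which (2) is an example. Proposition 3 shows that $P_s\to0$ in that class. Section 4 completes the analysis for ordinary linear programs with more than $n$ constraints, and Proposition 5 lists all the exponents. The order of $P_s$ for a general pinched semi-infinite problem is not determined here. Example 3 shows that it can differ from the finite case.

## 2 Preliminaries

We denote by $\mathbb B$ the closed Euclidean unit ball of any space, by $\overline{\operatorname{co}}$ the closed convex hull, by $X^\circ$ the polar of a cone $X$, and by $\operatorname{vol}$ the Lebesgue measure. The notation $f\lesssim g$ means that $f\le\mathrm{const}\cdot g$ for all small $\varepsilon>0$. The constant may depend on $\pi$ and on the noise model. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

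The following assumptions are in force throughout.

**(A1)** $\mathcal F$ is a linear space of bounded functions on $T$, of finite dimension $m>n$. It contains the constants and the $n+1$ coordinates of $t\mapsto(a_t,b_t)$.

Fix a basis $\phi=(\phi_1,\dots,\phi_m)$ of $\mathcal F$. There are $A\in\mathbb R^{m\times n}$ and $b,e\in\mathbb R^m$ such that

$$a_t=A^\top\phi(t),\qquad b_t=\langle b,\phi(t)\rangle,\qquad 1=\langle e,\phi(t)\rangle\qquad(t\in T).$$

For $\xi=(G,g,h)\in\mathbb R^{m\times n}\times\mathbb R^m\times\mathbb R^n=:\mathbb R^N$, the problem $\pi'=\pi+\varepsilon\xi$ has data $(A+\varepsilon G,\,b+\varepsilon g,\,c+\varepsilon h)$. Objects attached to $\pi'$ carry a prime.

**(A2)** The random vector $\xi$ has a density that is bounded below by a positive constant near the origin, and bounded above by a multiple of $\exp(-\|\xi\|)$.

Nondegenerate Gaussian vectors satisfy (A2), as do vectors uniformly distributed on the unit ball of a norm. The *ordinary case* is $T=\{1,\dots,m\}$ and $\mathcal F=\mathbb R^T$, with the standard basis. Then the $a_t$ are the rows of $A$. Other admissible choices of $\mathcal F$ are polynomials of bounded degree on a compact interval, and quadratic forms on a sphere. The latter gives semidefinite programming.

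The compact convex sets

$$\Delta:=\overline{\operatorname{co}}\,\phi(T),\qquad \widehat\Delta:=\operatorname{co}\big((\Delta\times\{0\})\cup\{(0_m,1)\}\big)$$

have dimensions $m-1$ and $m$. In the ordinary case they are standard simplices. Let $\widehat A$ be $A$ with the additional row $c^\top$. We shall use

$$\begin{array}{ll}
H:=\overline{\operatorname{co}}\{(a_t,b_t),\,t\in T\}+\mathbb R_+(0_n,1), & Z:=\overline{\operatorname{co}}\{a_t,\,t\in T;\ c\},\\[2pt]
X:=\{x:\langle a_t,x\rangle\le0,\ t\in T\}, & Y:=\{y\in\Delta:A^\top y=0\},\\[2pt]
\ell:=\dim\ker A, & \widehat\ell:=\dim\ker\widehat A,
\end{array}$$

and, for $\varepsilon\ge0$, the sets of *approximate multipliers*

$$I_\varepsilon:=\{y\in\Delta:\|A^\top y\|\le\varepsilon,\ \langle b,y\rangle\le\varepsilon\},\qquad D_\varepsilon:=\{(y,\theta)\in\widehat\Delta:\|A^\top y+\theta c\|\le\varepsilon\}.$$

Thus $0\in H$ if and only if $I_0\ne\emptyset$, and $0\in Z$ if and only if $D_0\neq\emptyset$.

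For a non-empty compact convex set $K$, put $\nu_0(K):=1$ and

$$\nu_j(K):=\max\{\|u_1\wedge\dots\wedge u_j\|:\ u_1,\dots,u_j\in K-K\},$$

where $\|u_1\wedge\dots\wedge u_j\|$ is the volume of the parallelotope spanned by the $u_i$. By multilinearity, $\nu_j(K)$ equals the volume of the largest $j$-simplex in $K$, up to factors depending only on $j$. If $K\subset\mathbb R^j$, then

$$\frac{\nu_j(K)}{2^j j!}\le\operatorname{vol}K\le2^j\nu_j(K). \tag{3}$$

The second inequality follows from Cramer's rule: when $\nu_j(K)>0$, a maximizing family satisfies $K-K\subset\sum_i[-1,1]u_i$.

The next proposition collects known deterministic facts. Its first three statements hold for every problem with bounded coefficients.

**Proposition 1**

(i) *If $0\notin H$, then $\pi\in\Pi_c$. If $0\in\operatorname{int}H$, then $\pi\in\Pi_i$.*

(ii) *If $0\notin Z$, then $\pi\in\Pi_u$. If $0\in\operatorname{int}Z$ and $\pi\in\Pi_c$, then $\pi\in\Pi_s$.*

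(iii) *If $\pi$ is totally ill-posed, then $0\in H$ and $0\in Z$. If it is also inconsistent, then $X\ne\{0\}$.*

(iv) *In the ordinary case, let $\pi$ be totally ill-posed and inconsistent. Then $\langle b,y\rangle=0$ for some $y\in Y$, or $\langle c,x\rangle\ge0$ for some $x\in X\setminus\{0\}$.*

**Proof.** Statement (i) comes from [5] (see [14, Proposition 2(v)]), and (iv) from [14, Corollary 3 and Remark 1].

(ii) If $0\notin Z$, separation gives $x$ with $\langle c,x\rangle\le-1$ and $\langle a_t,x\rangle\le-1$ for all $t$. Large multiples of $x$ are feasible, so $\pi$ is unbounded. If $0\in\operatorname{int}Z$, the sublevel sets of $\pi$ have no recession direction and are compact.

(iii) The problem $\pi$ is a limit of inconsistent problems and a limit of solvable ones. The distances from the origin to $H$ and $Z$ depend continuously on $\pi$, so (i) and (ii) give the first claim. If $\pi$ is inconsistent, feasible points of problems converging to $\pi$ tend to infinity, and their limit directions lie in $X$. ■

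**Lemma 1** *Fix $\varepsilon>0$. For almost every $\xi$, the problem $\pi'$ is inconsistent if $0\in H'$, and it is solvable if it is consistent and $0\in Z'$.*

**Proof.** Adding $(ez^\top,\beta e,z)$ to the data translates $H'$ by $(z,\beta)$ and $Z'$ by $z$. Boundaries of convex sets are null. By Fubini's theorem, $0\notin\operatorname{bd}H'$ and $0\notin\operatorname{bd}Z'$ for almost every $\xi$. Now apply Proposition 1. ■

We call $\psi:(0,\infty)\to(0,\infty)$ a *gauge* if it is nondecreasing and, for some $s\geq0$, satisfies $\psi(R\varepsilon)\le R^s\psi(\varepsilon)$ for all $R\ge1$ and $\varepsilon>0$. Set

$$V_\bullet(\varepsilon,\rho):=\operatorname{vol}\{\xi\in\rho\mathbb B:\pi+\varepsilon\xi\in\Pi_\bullet\}=\rho^NV_\bullet(\rho\varepsilon,1).$$

**Lemma 2** *Let $\psi$ be a gauge and let $\rho>0$ be fixed. If $V_\bullet(\varepsilon,\rho)\lesssim\psi(\varepsilon)$, then $P_\bullet\lesssim\psi$, and the same implication holds with $\gtrsim$. If $V_\bullet(\varepsilon,\rho)\to0$, then $P_\bullet\to0$.*

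**Proof.** By scaling, each hypothesis holds for all radii once it holds for one. Assumption (A2) gives, for some $\rho_0>0$,

$$V_\bullet(\varepsilon,\rho_0)\lesssim P_\bullet(\varepsilon)\lesssim\sum_{j\ge1}\exp(-j)\,j^NV_\bullet(j\varepsilon,1).$$

This proves the lower estimate. An upper estimate for $V_\bullet(\cdot,1)$ near zero extends to $(0,\infty)$, since $V_\bullet(\cdot,1)$ is bounded and $\psi$ is nondecreasing. We may then sum the series using $\psi(j\varepsilon)\le j^s\psi(\varepsilon)$. The last statement follows by dominated convergence. ■

## 3 Probabilities of the three outcomes

From now on $\pi$ is totally ill-posed, so $I_0$ and $D_0$ are non-empty. To handle both at once, let $(M,\Omega,\bar e,K_\varepsilon)$ stand for either

$$(A,\Delta,e,I_\varepsilon)\qquad\text{or}\qquad(\widehat A,\widehat\Delta,(e,1),D_\varepsilon).$$

In both cases $M$ is a $p\times n$ matrix with $p>n$, and the affine hull of $\Omega$ is $\{w:\langle\bar e,w\rangle=1\}$. Put $\lambda:=\dim\ker M$.

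Let $w_0\in K_0$. The set $K_\varepsilon$ contains the image of $\Omega$ under a homothety with centre $w_0$ and ratio proportional to $\varepsilon$. Hence, for some $\gamma>0$ and all small $\varepsilon$,

$$\gamma\varepsilon(\mathbb B\cap\bar e^\perp)\subset K_\varepsilon-K_\varepsilon. \tag{4}$$

By convexity, $K_{R\varepsilon}-w_0\subset R(K_\varepsilon-w_0)$ for $R\ge1$. Therefore $\varepsilon\mapsto\nu_\lambda(K_\varepsilon)$ is a gauge.

The following lemma measures the perturbations that turn some approximate multiplier into an exact one.

**Lemma 3** *Let $\mathcal G_\varepsilon$ be the set of $\Gamma\in\mathbb R^{p\times n}$ such that $(M+\varepsilon\Gamma)^\top w=0$ for some $w\in K_\varepsilon$. Let $\mathcal O$ be a bounded open set containing a matrix $\Gamma_0$ with $\Gamma_0^\top w_0=0$ for some $w_0\in K_0$. Then*

$$\operatorname{vol}(\mathcal O\cap\mathcal G_\varepsilon)\asymp\nu_\lambda(K_\varepsilon).$$

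**Proof.** Every $\Gamma$ can be written uniquely as $\Lambda+\bar ez^\top$, with $z\in\mathbb R^n$ and $\Lambda$ in the space $\mathcal L:=\{\Lambda:\Lambda^\top w_0=0\}$. Then $\Gamma\in\mathcal G_\varepsilon$ if and only if

$$-z\in Q_\varepsilon(\Lambda):=(\varepsilon^{-1}M+\Lambda)^\top K_\varepsilon.$$

The convex set $Q_\varepsilon(\Lambda)$ contains the origin. Since $\|M^\top w\|\le\varepsilon$ on $K_\varepsilon$, it is bounded uniformly in $\varepsilon$ when $\Lambda$ is bounded.

*Upper bound.* The range of $M^\top$ is $(\ker M)^\perp$. So the orthogonal projection of $Q_\varepsilon(\Lambda)$ onto $\ker M$ is that of $\Lambda^\top K_\varepsilon$. By (3), its $\lambda$-dimensional volume is $\lesssim\nu_\lambda(K_\varepsilon)$. The projection onto $(\ker M)^\perp$ is bounded. Hence $\operatorname{vol}Q_\varepsilon(\Lambda)\lesssim\nu_\lambda(K_\varepsilon)$, and we integrate over $\Lambda$.

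*Lower bound.* There are a ball $\mathcal B\subset\mathcal L$ centred at $\Gamma_0$ and $\rho>0$ such that $\Lambda+\bar ez^\top\in\mathcal O$ for $\Lambda\in\mathcal B$ and $\|z\|\le\rho$. For a fixed small $\eta>0$ we have $\eta Q_\varepsilon(\Lambda)\subset Q_\varepsilon(\Lambda)\cap\rho\mathbb B$. Thus, by (3), for any $p\times n$ matrix $U$ with columns in $K_\varepsilon-K_\varepsilon$,

$$\operatorname{vol}(\mathcal O\cap\mathcal G_\varepsilon)\gtrsim\int_{\mathcal B}\big|\det\big((\varepsilon^{-1}M+\Lambda)^\top U\big)\big|\,d\Lambda\gtrsim\big|\det\big((\varepsilon^{-1}M+\Lambda_*)^\top U\big)\big|. \tag{5}$$

Here $\Lambda_*$ is any element of a fixed bounded subset of $\mathcal L$. The last inequality holds uniformly, because the determinant is a polynomial in $\Lambda$ of degree at most $n$, and all norms on the space of such polynomials are equivalent.

To choose $U$ and $\Lambda_*$, let $E:=\bar e^\perp\cap\ker M^\top$, and let $E_1$ be its orthogonal complement in $\bar e^\perp$. We have $\mathbb R^p=\bar e^\perp\oplus\mathbb Rw_0$ and $M^\top w_0=0$. So $M^\top$ maps $E_1$ bijectively onto $(\ker M)^\perp$, and

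$$\dim E=p-1-(n-\lambda)\ge\lambda.$$

Let $\mu_j$ be the maximum of $\|u_1\wedge\dots\wedge u_j\|$ over vectors in $(K_\varepsilon-K_\varepsilon)\cap E$, with $\mu_0=1$. By (4), $\mu_{j+1}\ge\gamma\varepsilon\mu_j$ for $j<\lambda$.

If $u\in K_\varepsilon-K_\varepsilon$, then $\|M^\top u\|\le2\varepsilon$, so the $E_1$-component of $u$ has norm $\lesssim\varepsilon$. By (4) again, its $E$-component lies in a fixed multiple of $K_\varepsilon-K_\varepsilon$. Expanding the exterior product gives

$$\nu_\lambda(K_\varepsilon)\lesssim\sum_{j=0}^\lambda\mu_j\varepsilon^{\lambda-j}\lesssim\mu_\lambda. \tag{6}$$

As columns of $U$, take vectors $u_1,\dots,u_\lambda$ attaining $\mu_\lambda$, followed by $\gamma\varepsilon$ times an orthonormal basis of $E_1$. Let $\Lambda_*^\top$ map the span of $u_1,\dots,u_\lambda$ isometrically onto $\ker M$. Let it vanish on $w_0$ and on the orthogonal complement of that span in $\bar e^\perp$. Then $\Lambda_*$ is bounded independently of $\varepsilon$.

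The map $(\varepsilon^{-1}M+\Lambda_*)^\top$ sends the first $\lambda$ columns isometrically into $\ker M$, and sends the others to a fixed basis of $(\ker M)^\perp$. So the right-hand side of (5) is a positive constant times $\mu_\lambda$, and (6) concludes the proof. ■

A multiplier for the perturbed objective gives solvability only if the perturbed constraints are consistent. The two requirements compete in the following configuration.

**Definition 1** The problem $\pi$ is *pinched* if all four of the following conditions hold:

(a) $\pi$ is inconsistent;

(b) $-c\notin\mathbb R_+\overline{\operatorname{co}}\{a_t,\ t\in T\}$, that is, $D_0=Y\times\{0\}$;

(c) $\langle c,x\rangle\le0$ for all $x\in X$;

(d) $\langle b,y\rangle\le0$ for all $y\in Y$.

Condition (d) says that $\overline{\operatorname{co}}\{(a_t,b_t),\ t\in T\}$ contains no point $(0_n,\beta)$ with $\beta>0$. So the definition does not depend on $\mathcal F$. In the ordinary case, (b) says that the dual program is inconsistent.

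**Proposition 2** *Let $\pi$ be totally ill-posed, and assume* (A1) *and* (A2). *Then:*

(i) $P_i(\varepsilon)\asymp\nu_\ell(I_\varepsilon)$.

(ii) *If $0\notin\operatorname{int}Z$, then $P_u(\varepsilon)\asymp1$. Otherwise $\pi\notin\operatorname{cl}\Pi_u$.*

(iii) *$P_s(\varepsilon)\lesssim\nu_{\widehat\ell}(D_\varepsilon)$. If $\pi$ is not pinched, then $P_s(\varepsilon)\asymp\nu_{\widehat\ell}(D_\varepsilon)$.*

**Proof.** By Lemma 2, it suffices to estimate volumes in balls of fixed radius.

We start with the upper bounds. Choose $\rho>0$ with $\rho\|w\|\le1$ on $\widehat\Delta$, and let $\|\xi\|<\rho$. If $\pi'$ is inconsistent, then $0\in H'$. So some $y\in\Delta$ satisfies $(A+\varepsilon G)^\top y=0$ and $\langle b+\varepsilon g,y\rangle\le0$, and this $y$ belongs to $I_\varepsilon$. If $\pi'$ is solvable, then $0\in Z'$, and the corresponding multiplier belongs to $D_\varepsilon$. Lemma 3, with $\Gamma_0=0$, gives the upper bounds in (i) and (iii).

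(i) Restrict $g$ to a small ball about $-2e$, so that $\langle g,y\rangle\le-1$ on $\Delta$. Then $\langle b+\varepsilon g,y\rangle\le0$ on $I_\varepsilon$, and hence $0\in H'$ whenever $G\in\mathcal G_\varepsilon$. Lemmas 1 and 3 give the lower bound.

(ii) If $0\notin\operatorname{int}Z$, there is a unit vector $x\in X$ with $\langle c,x\rangle\le0$. For $\xi$ near $(-ex^\top,0,-x)$ and every $\varepsilon>0$, this vector strictly separates $Z'$ from the origin, so $\pi'\in\Pi_u$. The condition $0\in\operatorname{int}Z$ persists under small perturbations, and it excludes $\Pi_u$ by Proposition 1(ii).

(iii) Suppose that $\pi$ is not pinched. We look for $(y_0,\theta_0)\in D_0$ and $\xi_0=(G_0,g_0,h_0)$ such that

$$G_0^\top y_0+\theta_0h_0=0, \tag{7}$$

and such that $\pi'$ is consistent for all $\xi$ in a fixed neighbourhood of $\xi_0$ and all small $\varepsilon$. Lemmas 1 and 3 then give the lower bound. This works directly in three of the four cases.

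*Condition* (a) *fails.* Take any element of $D_0$, and $\xi_0=(0,e,0)$. A fixed feasible point of $\pi$ remains feasible for $\xi$ near $\xi_0$.

In the remaining cases we may assume (a). Proposition 1(iii) then provides a unit vector $x\in X$.

*Condition* (b) *fails.* Take $(y_0,\theta_0)\in D_0$ with $\theta_0>0$, and

$$\xi_0=\big(-ex^\top,\ 0,\ \theta_0^{-1}\langle e,y_0\rangle x\big).$$

Then (7) holds. Near $\xi_0$ we have $\langle a'_t,x\rangle\le-\varepsilon/2$ for all $t$, so large multiples of $x$ are feasible.

*Condition* (d) *fails.* Take $y_0\in Y$ with $\beta:=\langle b,y_0\rangle>0$. Put $\theta_0=0$ and $\xi_0=((b-\beta e)x^\top,0,0)$. Then (7) holds. Near $\xi_0$ the point $x/\varepsilon$ is feasible, because

$$\langle a'_t,x/\varepsilon\rangle\le\langle\phi(t),Gx\rangle\le b_t-\beta/2\le b'_t\qquad(t\in T).$$

*Condition* (c) *fails.* Choose $x\in X$ with $\langle c,x\rangle>0$. By Lemma 3, the vectors $\xi$ in a small fixed ball about the origin for which $0\in Z'$ have volume $\gtrsim\nu_{\widehat\ell}(D_\varepsilon)$. Apply to them the volume-preserving map

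$$(G,g,h)\mapsto\big(G-e(c+\varepsilon h)^\top,\ g,\ h\big).$$

Their images stay in a fixed ball, and each $a'_t$ is replaced by $a'_t-\varepsilon c'$. The property $0\in Z'$ survives: replace a multiplier $(y,\theta)$ by $(y,\theta+\varepsilon\langle e,y\rangle)$ and normalize. If the initial ball is small enough, then

$$\langle a'_t-\varepsilon c',x\rangle\le-\tfrac\varepsilon2\langle c,x\rangle\qquad(t\in T).$$

So the new problems are consistent, and Lemma 1 applies. ■

In the pinched case, solvability confines $G$ to a thin tube. The core of this tube consists of ill-posed instances of a biconic feasibility problem in the sense of [2, Section 2.2]. Estimating probabilities by tube volumes is classical [11], and tubes about convex boundaries are used in [13].

**Proposition 3** *Let $\pi$ be totally ill-posed and pinched, and assume* (A1) *and* (A2). *Then $P_s(\varepsilon)\to0$. In the ordinary case, $P_s(\varepsilon)\lesssim\varepsilon$.*

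**Proof.** Let $\|\xi\|\le1$, and suppose that $\pi'$ is solvable. There are a unit vector $(x,\tau)$ with $\tau>0$ and a point $(y,\theta)\in\widehat\Delta$ such that

$$\langle a'_t,x\rangle\le\tau b'_t\quad(t\in T),\qquad A'^\top y+\theta c'=0. \tag{8}$$

These points satisfy the corresponding nominal relations up to $O(\varepsilon)$. By (a) and (b), the solution sets of the nominal relations, allowing $\tau\ge0$, are $X\times\{0\}$ and $Y\times\{0\}$. By compactness, there are $\bar x\in X$ and $\bar y\in Y$ with

$$\|(x,\tau)-(\bar x,0)\|\le\omega,\qquad\|(y,\theta)-(\bar y,0)\|\le\omega,$$

where $\omega=\omega(\varepsilon)>0$ is independent of $\xi$ and tends to zero. In the ordinary case we may take $\omega\lesssim\varepsilon$. This is Hoffman's theorem [15]: the distance to the solution set of a consistent finite linear system is at most a constant times the residual.

Consider the closed convex set $Q(G):=G^\top Y+X^\circ$. For $v\in Y$, averaging the inequalities in (8) and using (d) gives

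$$\varepsilon\langle G^\top v,x\rangle\le\tau\langle b+\varepsilon g,v\rangle\le\tau\varepsilon\langle g,v\rangle.$$

Hence $\langle q,\bar x\rangle\lesssim\omega$ for all $q\in Q(G)$. Since $\|\bar x\|\ge1/2$ for small $\varepsilon$, the complement of $Q(G)$ has a point of norm $\lesssim\omega$.

For $u\in X$, the equation in (8) and (c) give

$$\varepsilon\langle G^\top y+\theta h,u\rangle=-\langle A^\top y+\theta c,u\rangle\ge0.$$

Therefore $G^\top\bar y-G^\top y-\theta h$ belongs to $Q(G)$, and its norm is $\lesssim\omega$. We conclude that

$$\operatorname{dist}(0,\operatorname{bd}Q(G))\lesssim\omega. \tag{9}$$

Now $Q(G+ez^\top)=Q(G)+z$. The points of a fixed ball that lie within distance $\omega$ of the boundary of a convex set have volume $\lesssim\omega$, uniformly over convex sets. To see this, apply the coarea formula to the signed distance. Its level sets lie in boundaries of convex sets, whose area inside the ball is at most that of the sphere.

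By Fubini's theorem, (9) yields $V_s(\varepsilon,1)\lesssim\omega$. Lemma 2 finishes the proof. ■

**Corollary 1** *Let $\pi$ be totally ill-posed, and assume* (A1) *and* (A2). *The three probabilities all stay bounded away from zero as $\varepsilon\downarrow0$ if and only if $\pi$ is not pinched and*

$$0\notin\operatorname{int}Z,\qquad\dim I_0\ge\ell,\qquad\dim D_0\ge\widehat\ell.$$

**Proof.** By compactness, $\nu_\lambda(K_\varepsilon)\to\nu_\lambda(K_0)$. This limit is positive exactly when $\dim K_0\ge\lambda$. Apply Propositions 2 and 3. ■

## 4 Exact exponents in ordinary linear programming

We first show that, for a pinched linear program, the better of the two upper bounds of Section 3 is sharp. The alternatives in Proposition 1(iv), which come from the characterization in [14], give two different ways of obtaining a feasible point. For $B\subset T$, we write $A_B$ for the submatrix of rows indexed by $B$.

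**Proposition 4** *In the ordinary case, with $m>n$ and under* (A2), *let $\pi$ be totally ill-posed and pinched. Then*

$$P_s(\varepsilon)\gtrsim\varepsilon^{\max\{1,\ \ell-\dim Y\}}.$$

**Proof.** Put $\kappa:=\max\{\ell,1\}$ and $d:=\min\{\dim Y,\kappa-1\}$. The required exponent is $\kappa-d$. We let all the data except one row vary in sets of fixed volume, in the coordinates $\xi$. We then find a set of volume $\gtrsim\varepsilon^{\kappa-d}$ for the remaining row.

*Step 1: selection of $n$ rows.* We choose a unit vector $x_0\in X$ and a $d$-dimensional face $F$ of the polytope $Y$, as follows.

- *Case 1: $X\cap c^\perp\neq\{0\}$.* By (c), $\ker A\subset c^\perp$, so this includes every problem with $\ell\ge1$. If $\ell\ge1$, take $x_0\in\ker A$. If $\ell=0$, take $x_0$ on an extreme ray of the face $X\cap c^\perp$ of the pointed cone $X$. Let $F$ be any face of dimension $d$.
- *Case 2: $X\cap c^\perp=\{0\}$.* Now $\ell=d=0$. Take $x_0$ on any extreme ray of $X$, so that $\langle c,x_0\rangle<0$. By Proposition 1(iv) and (d), $Y\cap b^\perp$ is a non-empty face of $Y$. Let $F$ be one of its vertices.

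In both cases the rows indexed by $T_0:=\{t:\langle a_t,x_0\rangle=0\}$ have rank $n-\kappa$. Moreover, $T_0$ contains the support of every $y\in Y$.

Let $S$ be the support of a relative interior point of $F$. The cone $\mathbb R_+F$ has dimension $|S|-\operatorname{rank}A_S$, so $|S|=\operatorname{rank}A_S+d+1$. Enlarge $S$ within $T_0$, raising the rank by one at each step, until the rank is $n-\kappa$. The resulting set has $n-\kappa+d+1\le n$ elements, with equality if $\ell=0$. If $\ell\ge1$, then $T_0=T$, and we add arbitrary indices until there are $n$.

Remove from this set an index $t_0\in S$, and call the remainder $B$. The row $a_{t_0}$ lies in the span of the other rows of $S$. Hence

$$|B|=n-1,\qquad\operatorname{rank}A_B=n-\kappa.$$

The kernel of $A_B$ is $\ker A$ if $\ell\ge1$, and it is $\mathbb Rx_0$ if $\ell=0$.

*Step 2: the rows in $B$.* Let $J$ be the orthogonal projector of $\mathbb R^{B}$ onto $(\operatorname{range}A_B)^\perp$, a space of dimension $\kappa-1$. Choose a matrix $G^0$ that maps $\ker A_B\cap x_0^\perp$ isometrically onto this space and vanishes on the orthogonal complement of $\ker A_B\cap x_0^\perp$. Then $A_B+G^0$ has rank $n-1$ and kernel $\mathbb Rx_0$.

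Let $G_B$ range over a small fixed ball about $G^0$. For small $\varepsilon$, the matrix

$$(\mathrm{Id}-J+\varepsilon^{-1}J)A'_B=A_B+JG_B+\varepsilon(\mathrm{Id}-J)G_B$$

is close to $A_B+G^0$. Consequently, $\ker A'_B$ is spanned by a unit vector $x$ with $\langle x,x_0\rangle\ge1/2$, and

$$\Big\|\bigwedge_{t\in B}a'_t\Big\|\asymp\varepsilon^{\kappa-1}. \tag{10}$$

(If $n=1$, take $x=x_0$ and read the empty product as $1$.)

Since $\|A_Bx\|\lesssim\varepsilon$, the vector $x$ is within $O(\varepsilon)$ of its projection onto $\ker A_B$. That projection belongs to $X$, and in Case 1 it is orthogonal to $c$. Thus, for a constant $C_1$,

$$\langle a_t,x\rangle\le C_1\varepsilon\quad(t\in T),\qquad\text{and, in Case 1,}\quad|\langle c,x\rangle|\le C_1\varepsilon.$$

Let $z$ be the solution of least norm of $A'_Bz=b_B$. In Case 2, $A_B$ has full row rank, so $\|z\|\le C_2$ for a constant $C_2$.

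*Step 3: the other data, except $a_{t_0}$.* Let $R$ be a large constant, depending only on $\pi$, $C_1$ and $C_2$, and assume $\varepsilon(R+1)\le1$. Allow

$$\begin{aligned}
a'_t&\in a_t+\varepsilon(-Rx_0+\mathbb B)&&(t\notin B\cup\{t_0\}),\\
b'_t&\in b_t+\varepsilon[R,R+1]&&(t\in T),\\
c'&\in c+\varepsilon(Rx_0+\mathbb B).
\end{aligned}$$

Then

$$\langle a'_t,x\rangle\le(C_1+1-R/2)\varepsilon<0\qquad(t\notin B\cup\{t_0\}). \tag{11}$$

In Case 1, $\langle c',x\rangle\ge(R/2-1-C_1)\varepsilon\ge\varepsilon$. In Case 2, $\langle c',x\rangle$ is negative and bounded away from zero for small $\varepsilon$. In both cases,

$$\Theta:=\varepsilon^2/|\langle c',x\rangle|\le\varepsilon.$$

*Step 4: the row $t_0$.* Fix a $d$-simplex in $\{y\in\mathbb R_+F:y_{t_0}=1\}$, and let $W\subset\mathbb R^B_+$ be its image under restriction to $B$. The set $W$ has dimension $d$, and $a_{t_0}=-\sum_{t\in B}y_ta_t$ for $y\in W$. Allow

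$$a'_{t_0}=-\sum_{t\in B}y_ta'_t-\theta c',\qquad y\in W+[0,\varepsilon]^B,\quad0<\theta\le\Theta. \tag{12}$$

Then $\|a'_{t_0}-a_{t_0}\|\lesssim\varepsilon$, so all our vectors $\xi$ lie in a fixed ball.

The set $W+[0,\varepsilon]^B$ has volume $\gtrsim\varepsilon^{n-1-d}$. By (10), the linear map $(y,\theta)\mapsto a'_{t_0}$ has absolute determinant $\asymp\varepsilon^{\kappa-1}|\langle c',x\rangle|$. The admissible vectors $(a'_{t_0}-a_{t_0})/\varepsilon$ therefore fill a volume

$$\gtrsim\varepsilon^{-n}\,\varepsilon^{n-1-d}\,\Theta\,\varepsilon^{\kappa-1}|\langle c',x\rangle|=\varepsilon^{\kappa-d}.$$

*Step 5: solvability.* Since $\theta>0$, (12) shows that the dual of $\pi'$ is consistent. It remains to find a feasible point. Every point $z+\alpha x$, $\alpha\in\mathbb R$, satisfies the constraints indexed by $B$.

In Case 1, $\langle a'_{t_0},x\rangle=-\theta\langle c',x\rangle<0$. Together with (11), this makes $z+\alpha x$ feasible for large $\alpha$.

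In Case 2, take $\hat x:=z+x/\varepsilon$. For $t\notin B\cup\{t_0\}$ and $R$ large, (11) gives

$$\langle a'_t,\hat x\rangle\le C_2(\|a_t\|+1)+C_1+1-R/2\le b_t\le b'_t.$$

The set $W$ is now a single point $y^0$, and $b_{t_0}=-\sum_{t\in B}y^0_tb_t$ by the choice of $F$. So, again for $R$ large,

$$\begin{aligned}
\langle a'_{t_0},\hat x\rangle&=-\sum_{t\in B}y_tb_t-\theta\langle c',z\rangle-\frac\theta\varepsilon\langle c',x\rangle\\
&\le b_{t_0}+\varepsilon\Big(\sum_{t\in B}|b_t|+C_2(\|c\|+1)+1\Big)\le b'_{t_0}.
\end{aligned}$$

Thus $\pi'$ is solvable in both cases. Fubini's theorem and Lemma 2 give the result. ■

We can now list the exponents for all totally ill-posed linear programs with more than $n$ constraints.

**Proposition 5** *In the ordinary case, with $m>n$ and under* (A2), *let $\pi$ be totally ill-posed. Then*

$$P_i(\varepsilon)\asymp\varepsilon^{k_i},\qquad P_s(\varepsilon)\asymp\varepsilon^{k_s},$$

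*where*

$$k_i=\max\{0,\ \ell-\dim I_0\},\qquad k_s=\begin{cases}\max\{1,\ \widehat\ell-\dim D_0\}&\text{if }\pi\text{ is pinched},\\[2pt] \max\{0,\ \widehat\ell-\dim D_0\}&\text{otherwise.}\end{cases}$$

*Moreover, $P_u(\varepsilon)\asymp1$ if $0\notin\operatorname{int}Z$, and $\pi\notin\operatorname{cl}\Pi_u$ otherwise.*

**Proof.** We claim that

$$\nu_\lambda(K_\varepsilon)\asymp\varepsilon^{\max\{0,\ \lambda-\dim K_0\}}.$$

By Hoffman's theorem, every vector of $K_\varepsilon-K_\varepsilon$ is within $O(\varepsilon)$ of $K_0-K_0$. Expanding the exterior product gives the upper bound. For the lower bound, take $\min\{\lambda,\dim K_0\}$ independent vectors in $K_0-K_0$. Complete them to $\lambda$ vectors with orthogonal vectors of length $\gamma\varepsilon$, using (4).

Proposition 2 now gives everything except $P_s$ in the pinched case. In that case $\widehat\ell=\ell$ by (c), and $\dim D_0=\dim Y$ by (b). Propositions 2(iii) and 3 give the upper bound, and Proposition 4 gives the lower bound. ■

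The exponents involve only ranks, dimensions of polytopes and linear feasibility tests. For rational data they can therefore be computed in polynomial time. When $\ell=0$, the statement takes a particularly simple form.

**Corollary 2** *Under the assumptions of Proposition 5, suppose that $\operatorname{rank}A=n$. Then $P_i\asymp1$. Moreover, $P_s\asymp\varepsilon$ if $\pi$ is pinched, and $P_s\asymp1$ if it is not.*

For two standard distributions, the orders improve to asymptotic equivalences.

**Corollary 3** *Under the assumptions of Proposition 5, let $\xi$ be standard Gaussian or uniform on $\mathbb B$. Then $\varepsilon^{-k_i}P_i(\varepsilon)$ and $\varepsilon^{-k_s}P_s(\varepsilon)$ have finite positive limits.*

**Proof.** Let $\bullet\in\{i,s\}$. The function $V_\bullet(\varepsilon,1)$ is the volume of the fibres of a bounded semialgebraic family. By [10], it is a polynomial in globally subanalytic functions of $\varepsilon$ and their logarithms. It is thus definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [12]. So $\varepsilon^{-k_\bullet}V_\bullet(\varepsilon,1)$ is monotone near zero, and its limit is finite and positive by Proposition 5. This settles the uniform case.

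In the Gaussian case,

$$P_\bullet(\varepsilon)=\mathrm{const}\int_0^\infty\rho^{N+1}\exp(-\rho^2/2)\,V_\bullet(\rho\varepsilon,1)\,d\rho,$$

and dominated convergence applies. ■

The first example shows that the two outcomes which define total ill-posedness can both be rare. We write $\mathbf u_1,\dots,\mathbf u_n$ for the standard basis of $\mathbb R^n$.

**Example 1** In the ordinary case, let $1\le r<n<m$, $c=\mathbf u_1$ and $(a_1,b_1)=0$. Let the other constraints be $x_j\le1$, $j=1,\dots,r$, each listed at least once.

The problem is totally ill-posed. Decreasing $b_1$ makes it inconsistent, and replacing $a_1$ by $-\eta c$, with $\eta>0$, makes it solvable. It is consistent, hence not pinched. The sets $I_0$ and $D_0$ are single points, and $\ell=\widehat\ell=n-r$. Therefore

$$P_i\asymp P_s\asymp\varepsilon^{n-r},\qquad P_u\to1.$$

The last two examples show that Proposition 5 does not extend to infinite $T$.

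**Example 2** Let $n\ge2$, let $q\geq1$ be an integer, and consider, in $\mathbb R^n$,

$$\operatorname{Inf}\ x_2\quad\text{s.t. }\ t^qx_1\le-1,\ \ t\in[0,1].$$

Take $\phi(t)=(1,t,\dots,t^{m-1})$ with $m>\max\{n,q\}$. The problem is inconsistent, and subtracting $\eta\mathbf u_2$ from every $a_t$, with $\eta>0$, makes it solvable. So it is totally ill-posed, and $\ell=n-1$.

The set $I_\varepsilon$ consists of the moment vectors $(1,y_1,\dots,y_{m-1})$ of the probability measures on $[0,1]$ with $y_q\le\varepsilon$. Jensen's inequality and the monotonicity of moments give $0\le y_j\le\varepsilon^{\min\{j/q,1\}}$. So $\nu_\ell(I_\varepsilon)$ is at most a constant times the product of the first $\ell$ of these bounds.

For the converse, take the vectors $\phi(i\varepsilon^{1/q}/q)-\phi(0)$, $1\le i\le\min\{\ell,q\}$. Their minor in the first $\min\{\ell,q\}$ moments is of Vandermonde type, and has the order of the product of the corresponding bounds. If $\ell>q$, complete them using (4). Proposition 2 yields

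$$P_i(\varepsilon)\asymp\varepsilon^{k},\qquad k=\sum_{j=1}^{n-1}\min\{j/q,\,1\}.$$

**Example 3** Let $\mathbb S^r$ be the unit sphere of $\mathbb R^{r+1}$, with $r\ge1$, and consider, in $\mathbb R$,

$$\operatorname{Inf}\ -x\quad\text{s.t. }\ -x\le0,\qquad 0x\le t_1-1\ \ (t\in\mathbb S^r).$$

Let $\mathcal F$ consist of the functions that are affine on $\mathbb S^r$ and arbitrary at the remaining index. The problem is pinched and $\ell=0$. We claim that

$$P_s(\varepsilon)\asymp\varepsilon^{1+r/2}.$$

Let $\xi$ be bounded and $\varepsilon$ small. Any $x$ satisfying the perturbed constraints on the sphere has $|x|\gtrsim1/\varepsilon$. The remaining constraint then just requires $x>0$. A consistent $\pi'$ is solvable exactly when $a'$ takes a positive value on the sphere.

So, if $\pi'$ is solvable, the spherical cap $\{a'\ge0\}$ is non-empty and contained in $\{b'\ge0\}$. Conversely, suppose that $a'$ takes a positive value and that $\{a'\ge0\}\subset\{b'>0\}$. The image of the unit ball under the affine map $(a',b')$ then misses $\mathbb R_+\times(-\mathbb R_+)$. Strict separation gives a feasible $x>0$, so $\pi'$ is solvable.

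The cap $\{b'\ge0\}$ always lies within an angle $O(\sqrt\varepsilon)$ of $(1,0,\dots,0)$. For $g$ near $e$, the set $\{b'>0\}$ contains the cap of radius $\sqrt\varepsilon/2$ about that point. Write $a'_t=\varepsilon(\alpha_0+\langle\alpha,t\rangle)$. Up to constants, the necessary and the sufficient condition both confine $\alpha/\|\alpha\|$ to a cap of radius $\sqrt\varepsilon$. They also confine $\alpha_0$ to an interval of length $\varepsilon\|\alpha\|$.

These restrictions have volume of order $\varepsilon^{r/2}\varepsilon$, and Lemma 2 proves the claim. In particular, the problem is totally ill-posed. Thus, for pinched semi-infinite problems, the exponent of $P_s$ admits no bound in terms of the number of variables.
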